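# The maximum pole of the zeta function of a three-layered neural network for an arbitrary prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic complexity of a non-regular learning machine is governed by the maximum pole of its zeta function. For three-layered tanh networks with one input, this pole is known when the prior is smooth and positive at the most singular true parameters. We remove this hypothesis. We determine the maximum pole and its order for every smooth prior, and also for priors with power singularities. The number of outputs, the true network and the odd, non-polynomial analytic activation are arbitrary. As consequences we obtain closed formulas for sparse and repulsive priors, and the local learning coefficient at every parameter. The latter depends on the partial sums of the output weights, and computing it is NP-hard even with one output.

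## 1 Introduction

Let $K$ be the Kullback function of a learning machine and $\psi$ its prior. Watanabe [15, 16] showed that the stochastic complexity of $n$ samples grows like $\lambda\log n-(\theta-1)\log\log n$. Here $-\lambda$ is the maximum pole of $J(z)=\int K^z\psi\,dw$ and $\theta$ is its order.

Aoyagi and Watanabe [1, 2] treated the tanh network with one input, $p$ hidden units and one output. They assumed that the true function is zero and that $\psi$ is smooth with $\psi(0)>0$. With $i=\lfloor\sqrt p\rfloor$, they obtained
$$\lambda=\frac{p+i^2+i}{4i+2},$$
with $\theta=2$ if $p=i^2$ and $\theta=1$ otherwise. Aoyagi [3] extended the computation to several outputs and nonzero true networks. For several inputs, see [4, 17]. Kurumadani [9] recently gave upper bounds for general analytic activations at two special kinds of true parameter.

All these results use a prior that is positive at a distinguished parameter. This excludes sparse priors, repulsive priors, and the localized priors that define the local learning coefficient [10] at other points. Without positivity there are three obstacles:

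- the deepest singularity need not dominate, so no chart of a resolution can be discarded in advance;
- hidden units can collide at many nested scales;
- only real points count, and a collision may be impossible over $\mathbb R$ on the support of the prior.

In this paper we give charts that work for all priors at once. We then show that every nested collision is an average of collisions without nesting. The maximum pole is therefore a minimum over an explicit finite list. The result covers networks with one input and no biases.

We use several known tools: nested-set coordinates [6], toric charts as in Varchenko [14], positivity of Schur polynomials [11], and optimality conditions for laminar convex functions [12, 13]. The sign-change argument in Section 3 comes from the theory of Chebyshev systems [7].

There are two applications to learning theory. First, Theorem 3.1 supplies exact values, at every parameter, against which estimates of the local learning coefficient can be tested. Second, Theorem 3.3 shows how the prior changes the penalty in Bayesian model selection. An arbitrarily weak repulsion between hidden units changes the growth of $\lambda$ from $\sqrt p$ to $p$.

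## 2 The maximum pole for an arbitrary prior

Let $\sigma$ be an odd real analytic function on $\mathbb R$ that is not a polynomial. Let $n_0<n_1<\cdots$ be the exponents occurring in its Taylor series. For $\tanh$ we have $n_j=2j+1$. The model and the true function are
$$f(x,w)=\sum_{m=1}^p a_m\sigma(b_mx),\qquad f^*(x)=\sum_{j=1}^r a_j^*\sigma(b_j^*x),$$
where $a_m\in\mathbb R^M$, $b_m\in\mathbb R$, $0\le r\le p$, $a_j^*\ne0$ and $0<b_1^*<\dots<b_r^*$. With Gaussian noise and a compactly supported input density $q$,
$$K(w)=\frac12\int|f(x,w)-f^*(x)|^2q(x)\,dx .$$

We allow every prior of the form
$$\psi(w)=|g(w)|^\kappa\prod_{m=1}^p|a_m|^{\alpha-M}|b_m|^{\beta-1}\prod_{1\le m<n\le p}|b_m^2-b_n^2|^{\eta},\tag{1}$$
where $g$ is any $C^\infty$ function with compact support, $\kappa,\alpha,\beta>0$ and $\eta\ge0$. The choice $(\kappa,\alpha,\beta,\eta)=(1,M,1,0)$ includes all smooth priors with compact support.

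We say that $J$ has exponents $(\lambda,\theta)$ if it converges for $z>-\lambda$ and $J(z)\asymp(z+\lambda)^{-\theta}$ as $z\downarrow-\lambda$. If $|g|^\kappa$ is smooth, then $J$ is meromorphic [5], and this says that $-\lambda$ is its maximum pole and $\theta$ is the order. We put $\lambda=\infty$ if $J$ converges for all $z$.

**Clusters.** Put $b_0=0$, $(a_{p+j},b_{p+j})=(-a_j^*,b_j^*)$ and $I=\{1,\dots,p+r\}$. The labels $0,p+1,\dots,p+r$ are called *fixed*. A *cluster* is either a singleton $\{m\}$ with $1\le m\le p$, or a subset of $\{0\}\cup I$ with at least two elements and at most one fixed label.

For a cluster $S$, write $s=|S\setminus\{0\}|$. Define $e_S$ and $d_S(k)$ by the table below, and set
$$c_S(k)=\sum_{j=0}^{k-1}d_S(j),\qquad \gamma(S,k)=Mk+\frac{e_S-Mc_S(k)}{d_S(k)} .$$

| cluster | $e_S$ | $d_S(k)$ | $\gamma(S,k)$ for $\sigma=\tanh$ |
|---|---|---|---|
| singleton | $M$ | $1$ | $M$ |
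| origin cluster ($0\in S$) | $s$ | $n_k$ | $\dfrac{s+Mk(k+1)}{2k+1}$ |
| ordinary cluster (all others) | $s-1$ | $k$ | $\dfrac{M(k+1)}2+\dfrac{s-1}k$ |

**Trees and arcs.** A family of sets is *laminar* if any two members are nested or disjoint. A *tree* is a vector $t=(t_S)\ge0$, indexed by clusters, whose support is laminar.

An *arc* is a bounded convergent Puiseux series $w(\epsilon)$ with $K(w(\epsilon))=O(\epsilon^2)$ as $\epsilon\downarrow0$. It has *shape* $t$ if
$$\operatorname{ord}|a_m|=t_{\{m\}}\quad(1\le m\le p),\qquad \operatorname{ord}(|b_m|-|b_n|)=\sum_{S\ni m,n}t_S\quad(0\le m<n\le p+r).$$
For a rational tree $t$, let $v(t)$ be the least order of $\psi$ along arcs of shape $t$. It is $\infty$ if there is no such arc, or if $\psi$ is flat along all of them. For $B\subset I$ put
$$h_B(t)=|B|-\sum_St_S\,c_S(|B\cap S|),\qquad \Lambda(t)=\sum_Se_St_S+M\max_{B\subset I}h_B(t)+v(t).$$
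For a laminar family $\mathcal F$ and $B\subset\{1,\dots,p\}$, the *cell* $P(\mathcal F,B)$ is the polyhedron of trees supported in $\mathcal F$ with $h_B\ge h_{B'}$ for all $B'\subset I$.

**Types.** A *type* $\tau$ is a family of disjoint clusters covering $I$, together with integers $k_S$ such that $0\le k_S<s$ and $d_S(k_S)>0$. We identify it with the tree $t_S=1/d_S(k_S)$, $S\in\tau$. Then $\Lambda(\tau)=\sum_S\gamma(S,k_S)+v(\tau)$.

**Main Theorem**

*For every prior (1),*
$$\lambda=\frac12\min_{\tau}\Big\{\sum_{S\in\tau}\gamma(S,k_S)+v(\tau)\Big\},$$
*where $\tau$ runs over the finitely many types.*

*Suppose $\lambda<\infty$, and let $\Pi$ be the closure of the set of rational trees with $\Lambda(t)=2\lambda$. Then $\Pi$ is a union of bounded faces of cells, its vertices are the minimizing types, and*
$$\theta=1+\dim\Pi .$$
*A face lies in $\Pi$ as soon as $\Lambda=2\lambda$ at one rational point of its relative interior.*

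**Remark.** The number $v(\tau)$ is computed by substitution. Up to the sign changes $(a_m,b_m)\mapsto(-a_m,-b_m)$, an arc of shape $\tau$ has $a_m=\epsilon y_m$ on singletons. On the other clusters it has $b_m=b_S+\epsilon^{t_S}u_m$, where $b_S=0$ if $0\in S$. The $b_S$ have distinct limits, and so do the $u_m$ within each cluster.

The functions $x^{n_j}$ and $x^j\sigma^{(j)}(b_Sx)$, for distinct $b_S>0$, are linearly independent, as their high Taylor coefficients show. Hence $K=O(\epsilon^2)$ is equivalent to
$$\sum_{m\in S\setminus\{0\}}a_mu_m^{d_S(j)}=\epsilon^{1-d_S(j)t_S}\,y_{S,j}\qquad(0\le j<k_S),\tag{2}$$
with bounded $y_{S,j}$. One solves these linear equations for $k_S$ of the $a_m$ with $m\le p$ and inserts the result in $\psi$. Then $v(\tau)$ is the lowest power of $\epsilon$ that occurs as the remaining variables vary.

### Proof of Main Theorem: Part 1

In this part we construct the charts. Put $\mu_j=\sum_{m\in I}a_mb_m^{n_j}$.

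**Lemma 2.1** *On a compact set, $K\asymp\sum_{j<N}|\mu_j|^2$ for some $N\ge p+r$.*

*Proof* Along an analytic curve, let $e=\min_j\operatorname{ord}\mu_j$. If $e=\infty$, then $K$ vanishes on the curve. Otherwise $f-f^*$ has order $e$ and its leading coefficient is a nonzero analytic function of $x$, so $K$ has order $2e$. Locally, the components of finitely many $\mu_j$ generate the ideal of all of them. So for large $N$ the two sides have the same order along every curve. The curve selection lemma gives the claim. ∎

Fix the signs of the $b_m$. By the symmetry above we may assume $b_m>0$. Consider the points $b_0,\dots,b_{p+r}$ on the line, and cut at a largest gap between each two consecutive fixed points. This leaves $r+1$ *blocks*, at mutual distances bounded below, each with one fixed label. Cut each block at its largest gap, and continue until only points remain.

Let $\mathcal F$ consist of the sets with at least two elements that occur, together with $\{1\},\dots,\{p\}$. A *sector* is a region in which the signs, the order and the cuts are fixed.

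For a block $S$ with $|S|\ge2$, let $\rho_S$ be the gap at which it is cut. For the other $S\in\mathcal F$ with $|S|\ge2$, let $\rho_S$ be that gap divided by the gap at which its parent is cut. Then
$$|b_m-b_n|=\text{unit}\cdot\prod_{S\ni m,n}\rho_S,\qquad b_m+b_n=\text{unit}\cdot\prod_{S\ni0,m,n}\rho_S,\qquad db=\prod_{|S|\ge2}\rho_S^{|S|-1}\frac{d\rho_S}{\rho_S}.\tag{3}$$
Here a unit is an analytic function with no zero on the closure of the sector.

Write $a_m=\rho_{\{m\}}a'_m$ with $1\le|a'_m|\le2$. The extra variable is harmless, because for any annulus the image of $\rho^{M-1}d\rho\,da'$ is a constant multiple of $da$. For $m>p$ put $\rho_{\{m\}}=1$ and $a'_m=a_m$. Then
$$(\mu_j/\epsilon)_{j<N}=Va',\qquad V=\big(\rho_{\{m\}}b_m^{n_j}/\epsilon\big)_{j<N,\ m\in I}.$$
Define the monomials
$$\Theta_B=\epsilon^{-|B|}\prod_{S\in\mathcal F}\rho_S^{c_S(|B\cap S|)}.$$

**Lemma 2.2** *Every minor of $V$ with column set $B$ is an analytic multiple of $\Theta_B$. The minor on the first $|B|$ rows is a unit times $\Theta_B$.*

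*Proof* Let the rows have exponents $l_0<l_1<\cdots$, and let $b_{(0)}<b_{(1)}<\cdots$ be the points in $B$. Then $\det(b_{(i)}^{l_j})$ is the Vandermonde product times a Schur polynomial.

This polynomial has nonnegative coefficients and contains the monomial $\prod_jb_{(j)}^{l_j-j}$. Each of its other monomials is this one times a product of ratios $b_{(j)}/b_{(j+1)}$ [11, Chapter I]. These ratios are analytic and nonnegative, so the Schur polynomial is a unit times that monomial.

By (3), a set $S$ with $|B\cap S|=k$ therefore occurs in the minor with exponent $k$, $l_0+\dots+l_{k-1}$ or $\binom k2$, according to the three rows of the table. Finally $l_j\ge n_j$, with equality for the first rows. ∎

For $B\subset I$ put $y=(\mu_j/\epsilon)_{j<|B|}$. By Cramer's rule and Lemma 2.2, for $n\in B$,
$$a'_n=\frac{\Theta_{B-n}}{\Theta_B}\sum_j(\ast)\,y_j+\sum_{m\notin B}\frac{\Theta_{B-n+m}}{\Theta_B}(\ast)\,a'_m,\tag{4}$$
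where each $(\ast)$ is analytic in $\rho$. Likewise every $\mu_j/\epsilon$ is linear in $y$ and the $a'_m$, $m\notin B$. The coefficients are analytic multiples of $1$ and of $\Theta_{B+m}/\Theta_B$.

**Lemma 2.3** *There is a constant $C$ with the following property. At each point of a sector with $K\le\epsilon^2$, some $B\subset\{1,\dots,p\}$ satisfies $\Theta_{B'}\le C\Theta_B$ for all $B'\subset I$.*

*Proof* Start from a set $B\subset I$ maximizing $\Theta_B$, and suppose that it contains a fixed label $n$. Since $a'_n$ is a nonzero constant, (4) shows that $\Theta_{B-n}$ or some $\Theta_{B-n+m}$ is comparable to $\Theta_B$.

If $m$ lies in the block of $n$, then $m$ is not fixed. Otherwise $\Theta_{B-n+m}\Theta_B=\Theta_{B-n}\Theta_{B+m}$, so $\Theta_{B-n}$ is comparable to $\Theta_B$. In either case we remove one fixed label and lose only a constant factor. Repeat this at most $r$ times. ∎

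For $B\subset\{1,\dots,p\}$ we use $\zeta=\big(y,(a'_m)_{m\le p,\,m\notin B}\big)$ in place of $a'$. The measure $\psi\,dw$ is then represented by
$$\text{unit}\cdot\Psi\,\frac{d\rho}{\rho}\,d\zeta,\qquad \Psi=|g|^\kappa\,\Theta_B^{-M}\prod_S\rho_S^{\hat e_S}.\tag{5}$$
With $n=|S\cap\{1,\dots,p\}|$, the three rows of the table give
$$\hat e_S=\alpha,\qquad \hat e_S=\beta n+\eta n(n-1),\qquad \hat e_S=s-1+\eta\tbinom n2 .$$
All these numbers are positive. Along an arc of shape $t\in P(\mathcal F,B)$ on which $\psi$ has order $v(t)$, the order of $\Psi$ is $\Lambda(t)$.

Let $C(\mathcal F,B)$ be the cone of weights $\nu=(t,t_*)\ge0$ on $(\rho,\epsilon)$ for which every $\Theta_{B'}/\Theta_B$ has nonnegative weight. Its slice $t_*=1$ is the cell. Extend $\Lambda$ homogeneously to $t_*>0$.

The vector $(t,0)$ lies in the cone exactly when $c_S(|B\cap S|)=0$ on the support of $t$. Necessity follows by taking $B'=\emptyset$, and sufficiency is clear. For these vectors put $\Lambda(t,0)=\sum_S\hat e_St_S$, which is positive if $t\neq0$.

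**Lemma 2.4** *Let $\nu^1,\dots,\nu^n$ be nonzero integral vectors in $C(\mathcal F,B)$. Substitute*
$$(\rho,\epsilon)=\omega\,\xi_1^{\nu^1}\cdots\xi_n^{\nu^n}$$
*componentwise, where $\omega$ is a positive vector. Let $Q$ be a point of the $(\xi,\omega,\zeta)$-space at which $\xi=0$, $\rho$ is in the closure of the sector, and all $a'_m\ne0$. Near $Q$ we have $K=O(\epsilon^2)$ and*
$$\Psi=\text{unit}\cdot|\tilde g|^\kappa\prod_i\xi_i^{\Lambda(\nu^i)}\tag{6}$$
*with $\tilde g$ smooth. An infinite exponent means that arbitrarily large exponents can be used.*

*Proof* By (4) and the sentence after it, $w$, $a'$ and the $\mu_j/\epsilon$ are analytic near $Q$. This gives the bound on $K$.

For an integral vector $\nu=(t,t_*)$ with $t_*>0$, let $o(\nu)$ be the least order of $g$, in the variable $\epsilon^{1/t_*}$, along the arcs of shape $t/t_*$ that are analytic in this variable. If $t_*=0$, put $o(\nu)=0$.

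Let $\xi_i\to0$ while the other variables stay fixed and the other $\xi_j$ stay positive. If $\nu^i_*>0$, this is such an arc for $\nu^i$. Taylor's formula therefore gives $g=\tilde g\prod_i\xi_i^{o(\nu^i)}$ with $\tilde g$ smooth.

Every arc of shape $t/t_*$ arises from the case $n=1$, in its own sector, by letting $\omega$ and $\zeta$ depend on $\epsilon$. Along it, $g$ thus has order at least $o(\nu)/t_*$ in $\epsilon$. So the least order defining $v(t/t_*)$ is attained, and it is attained by an arc computing $o(\nu)$. Now (6) follows from (5). ∎

### Proof of Main Theorem: Part 2

In this part we compare the exponents. We need two more lemmas.

**Lemma 2.5** *Let $(t,1)=\sum_ix_i\nu^i$, with rational $x_i>0$ and nonzero integral $\nu^i\in C(\mathcal F,B)$. Then $\Lambda(t)\ge\sum_ix_i\Lambda(\nu^i)$.*

*Proof* We may assume $v(t)<\infty$. An arc attaining $v(t)$ lies in one sector for small $\epsilon$. The family of this sector contains the support of $t$, and hence the support of each $\nu^i$. So we may take it as $\mathcal F$.

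Put $\xi_i=\epsilon^{x_i}$. Along the arc, $\omega$ has a positive limit and $\zeta$ has a finite limit. Take orders in (6). ∎

Call a tree a *star* if its support consists of disjoint clusters and each positive $t_S$ equals $1/d_S(k)$ for some $0\le k\le s$.

**Lemma 2.6** *Every point of $P(\mathcal F,B)$ is a convex combination of stars in this cell, plus a vector $t'$ with $(t',0)\in C(\mathcal F,B)$. A star that is the shape of an arc is a type.*

*Proof* Put $k_S=|B\cap S|$ and $d_S(-1)=0$. Interpolate $c_S$ linearly, with $c_S=0$ on the negative axis. This is a convex function, so $B'\mapsto h_{B'}(t)$ extends to a concave function on $[0,1]^I$.

The extension is affine on each polytope cut out by consecutive integer bounds on the coordinate sums over $S\in\mathcal F$. These polytopes have integral vertices, because the incidence matrix of a laminar family is totally unimodular [13]. Hence $B$ is a maximizer among sets exactly when its indicator is a maximizer on the cube.

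By the first-order condition, $t\in P(\mathcal F,B)$ if and only if there are numbers $\pi_S\in[d_S(k_S-1),d_S(k_S)]$ with
$$\sum_{S\ni m}\pi_St_S\le1\quad(m\in B),\qquad \sum_{S\ni m}\pi_St_S\ge1\quad(m\in I\setminus B).\tag{7}$$

Assign to $S$ the half-open interval $T_S$ of length $\pi_St_S$ that starts at $\sum_{S'\supsetneq S}\pi_{S'}t_{S'}$. For $0\le x<1$ define
$$t^x_S=\begin{cases}1/\pi_S&(x\in T_S),\\0&(x\notin T_S).\end{cases}$$
Nested sets have disjoint intervals, so the support of $t^x$ consists of disjoint clusters. By (7) these clusters cover $I\setminus B$. Thus $t^x$ satisfies (7) with the same $\pi_S$, and lies in the cell.

Put $t'=t-\int_0^1t^x\,dx\ge0$. If $t'_S>0$, then either $\pi_S=0$ or $T_S$ extends beyond $1$. In the first case $d_S(k_S-1)=0$. In the second case (7) gives $k_S=0$. In both cases $c_S(k_S)=0$, so $(t',0)$ is in the cone.

In $t^x$ we may vary each $\pi_S$ independently over the positive part of its interval without leaving the cell. If $d_S(k_S-1)>0$, then $t^x_S$ lies between $1/d_S(k_S)$ and $1/d_S(k_S-1)$. Otherwise $c_S(k_S)=0$, and the excess of $t^x_S$ over $1/d_S(k_S)$ can be moved into $t'$. This proves the first assertion.

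Now let $t$ be the shape of an arc. No $a'_n$ tends to zero along the arc, so (4) shows that no label belongs to every maximizer of $h_B(t)$. For a star, a label outside all its clusters belongs to every maximizer. So do the nonzero labels of a non-singleton cluster with $t_S=1/d_S(s)$. Excluding these two cases leaves exactly the types. ∎

Let $\Lambda_0$ be the minimum of $\Lambda$ over types. By Lemma 2.3, every shape lies in a cell. Lemmas 2.5 and 2.6 then give $\Lambda\ge\Lambda_0$ on all rational trees.

By Lemma 2.5, $\Lambda$ is concave on the rational points of each cell, and its finite values increase strictly in unbounded directions. So if $\Lambda_0<\infty$, the closure $\Pi$ of $\{\Lambda=\Lambda_0\}$ is a union of bounded faces with the properties stated. Put $\theta_0=1+\dim\Pi$.

For $z<0$ we have
$$\mathcal I(z):=\iint_{K\le\epsilon^2\le1}\epsilon^{2z}\,\psi\,dw\,\frac{d\epsilon}{\epsilon}=\frac1{2|z|}\int_{K\le1}(K^z-1)\psi\,dw ,$$
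where $\epsilon>0$. It suffices to show that $\mathcal I$ has exponents $(\Lambda_0/2,\theta_0)$. Replacing $K$ by a constant multiple does not affect this statement.

*Upper bound.* By Lemma 2.3, the domain is covered by finitely many pieces in which $\rho$, $\epsilon$, $\zeta$ and all $\Theta_{B'}/\Theta_B$ are bounded. On such a piece, $-\log(\rho,\epsilon)$ stays within bounded distance of $C(\mathcal F,B)$.

Triangulate this cone, and complete the integral generators of each simplicial cone to a basis. We obtain coordinates $(\xi,\omega,\zeta)$, with $\omega$ in a complementary subgroup, in which the corresponding part of the domain has compact closure. Near a point $Q$ of this closure, absorb into $\omega$ those $\xi_i$ that are nonzero at $Q$. By (6), the local contribution is comparable to
$$\int|\tilde g|^\kappa\prod_i\xi_i^{\Lambda(\nu^i)+2z\nu^i_*-1}\,d\xi\,d\omega\,d\zeta.\tag{8}$$
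This converges for $2z>-\Lambda_0$, which also settles the case $\Lambda_0=\infty$.

Call $i$ *critical* if $\Lambda(\nu^i)=\Lambda_0\nu^i_*$. If $E$ is a set of $\theta_0+1$ critical indices, then $\tilde g$ vanishes on $\{\xi_i=0,\ i\in E\}$. Otherwise the curves $\xi_i=\epsilon^{x_i}$, $i\in E$, with the other variables fixed, would give a simplex of dimension $\theta_0$ in $\Pi$.

Hence, if there are more than $\theta_0$ critical indices, $|\tilde g|$ is at most a constant times the $(\theta_0+1)$-st smallest critical $\xi_i$. It is then bounded by a small positive power of the product of all critical variables except the $\theta_0$ smallest. So (8) is $O((2z+\Lambda_0)^{-\theta_0})$.

*Lower bound.* Choose a rational $t\in\Pi$ such that $(t,1)$ lies in no cone of dimension less than $\theta_0$ in the triangulations. Take an arc attaining $v(t)$, and rescale $\epsilon$ so that $K\le\epsilon^2$. In one of our charts the arc tends to a point $Q$.

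There $(t,1)=\sum_{i=1}^nx_i\nu^i$ with all $x_i>0$ and $n\ge\theta_0$. Since $\Lambda(t)=\Lambda_0$, formula (6) forces every $i$ to be critical and $\tilde g(Q)\ne0$. So (8) is at least a constant times $(2z+\Lambda_0)^{-\theta_0}$. This proves the Main Theorem. ∎

## 3 Explicit values

We first consider an arbitrary parameter $w_0$ and take $f^*=f(\cdot,w_0)$. We may assume that all $b_m\ge0$ at $w_0$. Divide $\{0\}\cup I$ into *groups* according to the value of $b_m$, and discard $\{0\}$ if it is a group. Each group is a cluster.

For a non-singleton group $S$, define the *depth* $\delta_S$ as the largest $k\le s$ such that $(a_m)_{m\in S\setminus\{0\}}$ is a limit of tuples $(\tilde a_m)$ with
$$\sum_m\tilde a_mu_m^{d_S(j)}=0\qquad(0\le j<k)\tag{9}$$
for some distinct real numbers $u_m$, which may vary with the tuple. If $0\in S$, the $|u_m|$ must be distinct and nonzero. Put
$$\gamma_S=\min\{\gamma(S,k):k\le\delta_S,\ d_S(k)>0\}.$$
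For a singleton group put $\gamma_S=M$.

**Theorem 3.1** *Let $\psi$ be smooth, positive at $w_0$, and supported sufficiently near $w_0$. Then*
$$2\lambda=\sum_S\gamma_S,\qquad \theta=1+\#\{S:\text{the minimum defining }\gamma_S\text{ is attained twice}\}.$$
*For $M=1$ the depth is as follows. It is $s$ if all $a_m$ in $S$ vanish. Otherwise it is $s-1$ if $0\in S$. If $0\notin S$, it is the greatest length, over all orderings of $S$, of a weakly sign-alternating subsequence of the partial sums*
$$a_{m_1},\quad a_{m_1}+a_{m_2},\quad\dots,\quad a_{m_1}+\dots+a_{m_{s-1}}.$$
*Here a zero may be given either sign.*

*Proof* Call a type *visible* if $w_0$ is in the closure of the set of limits of its arcs. Then $v(\tau)=0$ for visible types, and $v(\tau)=\infty$ for the others. A visible type refines the groups.

By (2), a group may remain whole with index $k<s$ exactly when $k\le\delta_S$. Indeed, a solution of (9) can be perturbed so that no $\tilde a_m$ is zero. A fixed coefficient is then restored by applying a matrix near the identity of $GL_M$. We now compare a whole group with its subdivisions.

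*Ordinary groups.* Suppose a visible type divides $S$ into $n\ge2$ clusters with sizes $s_i$ and indices $k_i$. Here we count a singleton as $s_i=k_i=1$, which gives the correct cost $M$. Put $k=\sum k_i$.

Place solutions of (9) for the parts at the nodes $i+\epsilon^{1/k_i}u_m$. Their total moments of degree less than $k$ are $O(\epsilon)$. These can be cancelled by changing $k_i$ coefficients in the $i$-th part. By Lagrange interpolation the changes are $O(\epsilon^{1/k_i})$. Hence $\delta_S\ge k$. The cost of the subdivision exceeds $\gamma(S,k)$ by
$$(n-1)\Big(\frac M2-\frac1k\Big)+\sum_i(s_i-1)\Big(\frac1{k_i}-\frac1k\Big).$$
This is positive unless $M=1$, $s=2$ and both coefficients vanish. Also $\gamma(S,s)\ge\gamma(S,s-1)$, with equality only for $M=1$, $s=2$.

*The origin group.* Put $G(0)=0$ and
$$G(s)=\min_{x>0}\Big\{sx+M\sum_j(1-n_jx)_+\Big\}=\min_k\gamma(S,k).$$
The smallest minimizing $k$ satisfies $Mk\le Mc_S(k)<s$.

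Every $k$ with $Mk<s$ is at most $\delta_S$. To see this, perturb the $a_m$ so that no nonempty signed subsum vanishes. The Borsuk–Ulam theorem gives a solution $u\ne0$ of (9). Generalized Vandermonde determinants at distinct positive points are nonzero, so the $|u_m|$ take more than $k$ nonzero values. We can therefore make them distinct and nonzero by a small change of $u$ and $a$.

The function $G$ is concave, hence subadditive. For an ordinary cluster $S'$ of size $s'$, use $n_j\ge j+1$ and $x=1/k$ to get
$$\gamma(S',k)\ge G(s')+M-1/k .$$
If $M=k=1$, the cost is $s'$, whereas $G(s')\le(s'+1)/2$. So an ordinary cluster always costs strictly more than $G(s')$.

Finally, $G(s+1)\le G(s)+x$ for a minimizer $x$ of $G(s)$. For $s\ge1$ one can choose $x<M$. Also $G(1)=1/n_0$. Thus subdividing the origin group strictly increases the cost, unless $s=M=n_0=1$. This is also the only case in which $k=s$ minimizes $\gamma(S,k)$.

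This proves the formula for $\lambda$. In the two exceptional cases, the subdivision into singletons takes the place of the index $k=s$.

*The order.* Each group has one or two optimal choices, so $\Pi$ lies in a product of points and segments. For a tie between $k$ and $k+1<s$, take a solution of (9) with index $k+1$. Use nodes $b_S+\epsilon^xu_m$ with $1/d_S(k+1)\le x\le1/d_S(k)$. In the exceptional cases, take $a=\epsilon^x(1,-1)$ with gap $\epsilon^{1-x}$, or $(a,b)=(\epsilon^x,\epsilon^{1-x})$, for $0<x<1$. These arcs give $\Lambda=2\lambda$ on the whole product.

*The depth for $M=1$.* Depth $s$ is equivalent to $a=0$, and the origin group was treated above. For an ordinary group, order the nodes. Let $F$ be the step function whose levels between them are the partial sums. Equations (9) say that the total sum is zero and that $F$ is orthogonal to the polynomials of degree at most $k-2$. A nonzero such $F$ changes sign at least $k-1$ times. This proves the upper bound for $\delta_S$.

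Conversely, fix a strictly alternating sign pattern of length $k$. Consider the level vectors $L$ with this pattern for which some $0=u_0<\dots<u_k=1$ gives orthogonality. This set has three properties.

- It is nonempty. For given nodes there are $k-1$ linear equations, and a nonzero solution must alternate.
- It is open, because the Jacobian $\big((L_i-L_{i+1})u_i^{\,j}\big)$ in the interior nodes is nonsingular.
- It is closed in the open orthant, because a collision of nodes would give a nonzero orthogonal step function with at most $k-2$ sign changes.

So it is the whole orthant. Given a weakly alternating subsequence of length $k$, perturb the partial sums to make it strict. Give all other levels intervals of length zero. Then open these intervals slightly and correct the $k$ chosen levels. This gives $\delta_S\ge k$. ∎

In particular, for one input and odd non-polynomial activations, the upper bounds of [9] at its two special parameters are equalities. At a general parameter the search over orderings is a real difficulty.

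**Corollary 3.2** *Let $M=1$, $\sigma=\tanh$ and $f^*=0$. Computing the local value of $\lambda$ at a true parameter with integer coordinates is NP-hard.*

*Proof* Let $x_1,\dots,x_n$ be positive integers with sum $2T$. Deciding whether a subset has sum $T$ is NP-complete [8]. We may assume $n\ge11$ and $x_i<T$. Take $p=2n+2$, all $b_m=1$, and
$$a=(2nT,\ 2nT,\ -2nx_1-1,\ \dots,\ -2nx_n-1,\ \underbrace{1,\dots,1}_n).$$

Suppose there is a partition into two halves. For each half, list a $1$, one of its negative entries, $2nT$, its other negative entries, and enough $1$'s to return to zero. Each half produces the signs $+,-,+,-$. So the depth is at least $8$.

Suppose the depth is at least $7$. Then, in some ordering, three different steps between proper partial sums satisfy $A_l\le0\le A_{l+1}$. One of them adds a $1$, so $A_l\in\{-1,0\}$. The multiples of $2n$ in the first $l$ entries must therefore cancel. If no large entry has been used, then $A_l>0$. If all have been used, then $A_{l+1}<0$. Hence exactly one entry $2nT$ has been used, and a partition exists.

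Since $p\ge24$, the function $(k+1)/2+(p-1)/k$ is strictly decreasing on $k=1,\dots,7$. So a partition exists if and only if $2\lambda<7/2+(p-1)/6$. ∎

Next we turn to sparse and repulsive priors.

**Theorem 3.3** *Let $\sigma=\tanh$, $f^*=0$ and $g(0)\ne0$.*

*(i) If $\eta=0$, then*
$$2\lambda=\min\Big\{\alpha p,\ \min_{0\le k<p}\frac{\beta p+Mk(k+1)}{2k+1},\ \min_{1\le k<p}\Big(\frac{M(k+1)}2+\frac{p-1}k\Big)\Big\}.$$

*(ii) Let $\alpha=M$ and $0\le\eta\le\beta\le1$. Put $D=\beta p+\eta p(p-1)$ and $i=\lfloor\sqrt{D/M}\rfloor$. Then*
$$\lambda=\frac{D+Mi(i+1)}{4i+2},\qquad \theta=\begin{cases}1&(D\ne Mi^2),\\2&(D=Mi^2,\ i<p),\\p+1&(D=Mp^2).\end{cases}$$

*Proof* Every type has arcs with limit arbitrarily near $0$. So $g$ contributes nothing to $v(\tau)$, and the cost of a cluster is $\gamma(S,k)$ with $\hat e_S$ in place of $e_S$.

(i) For fixed $k$, the cost of a non-singleton cluster is affine in $s$ with nonnegative constant term. Its cost per unit is therefore least at $s=p$. A singleton costs $\alpha$. This gives the formula.

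(ii) Put
$$\phi(x)=\min_{k\ge0}\frac{x+k(k+1)}{2k+1},\qquad x_s=\frac{\beta s+\eta s(s-1)}M\le s^2 .$$
The function $\phi$ interpolates $\sqrt x$ linearly between the squares. It satisfies
$$\sqrt x-\tfrac14\le\phi(x)\le\sqrt x,\qquad \phi(x+2\phi(x)+1)=\phi(x)+1 .$$

An origin cluster of size $s$ has least cost $M\phi(x_s)$. An ordinary cluster of size $s$ costs at least $M(\frac12+\sqrt{x_s})$, by the inequality of arithmetic and geometric means. Since $\sqrt{x_s}/s$ is nonincreasing, $\sqrt{x_s}$ is subadditive. So moving an ordinary cluster into the origin cluster strictly lowers the total cost.

Concavity gives $\phi(x_s)\ge\phi(\eta s^2/M)\ge\eta s/M$. Therefore
$$x_{s+1}-x_s=\frac{\beta+2\eta s}M\le1+2\phi(x_s),$$
and moving a singleton into the origin cluster does not raise the cost. Equality at $s=p-1$ forces $M=\beta=1$ and either $p=1$ or $\eta=1$. That is, it forces $D=Mp^2$.

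Thus $2\lambda=M\phi(D/M)$. If $D\neq Mp^2$, every minimizing type consists of one origin cluster. There are two such types exactly when $D=Mi^2$. The segment between them then lies in $\Pi$, as in the proof of Theorem 3.1.

If $D=Mp^2$, a minimizing type consists of singletons and at most one origin cluster, which has $k=s-1$. The origin clusters occurring in one cell are nested, so $\theta\le p+1$.

For the reverse inequality, fix a small $c>0$ and consider the region $\epsilon^c\le b_1$, $2b_m\le b_{m+1}$, $b_p\le c$. There the set $\{a:|\mu_j|\le\epsilon,\ j<p\}$ is near $0$, and $K=O(\epsilon^2)$ on it. Its volume is
$$(2\epsilon)^p\Big/\Big(\prod_mb_m\prod_{m<n}(b_n^2-b_m^2)\Big).$$
So the prior mass of $\{K\le\epsilon^2\}$ is at least a constant times $\epsilon^p\log^p(1/\epsilon)$. Hence $\theta\ge p+1$. ∎

**Remark.** The case $M=\beta=1$, $\eta=0$ of (ii) is the theorem of Aoyagi and Watanabe [1]. In (i), $\lambda=O(\sqrt p)$ for all $\alpha$ and $\beta$. In (ii), for each fixed $\eta>0$, we have $\lambda\sim\frac12\sqrt{M\eta}\,p$ as $p\to\infty$.
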